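# Network Slicing: The Exact Welfare Guarantee of Overbooking up to 20%

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network slicing market, a user combines resources from several Network Providers (NPs) and values the resulting rate through a non-concave function, typically a sigmoid. A provider may overbook, that is, allocate $1+\alpha$ times its capacity. This paper asks how much welfare overbooking guarantees when the number of NPs is arbitrary. The benchmark is the concavified welfare, in which users receive lotteries over bundles that fit within the supply. For $0<\alpha\le 1/5$ and bounded, nondecreasing, right-continuous utilities, we prove that the guaranteed fraction is exactly $2\alpha/(1+\alpha)$. For efficiently approximable utilities, including sigmoids, it is attained in polynomial time up to an additive $\epsilon$. Even against the true optimum, no polynomial-time algorithm guarantees the fraction $2\alpha$ unless P = NP. For utilities that are constant below a minimum rate and concave from it on, doubling the capacities recovers the whole benchmark, and no smaller factor does.

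**Index Terms:** Network Slicing, Overbooking, Sigmoid Utilities, Resource Augmentation, Approximation Algorithms

## I. Introduction

Network slicing lets Service Providers (SPs) lease resources from several NPs and divide them among users with different Quality of Service (QoS) requirements. Many services are nearly worthless below a prerequisite rate. Their utilities are not concave, and an allocation that spreads resources thinly may satisfy nobody.

Promponas and Tassiulas [1] model such a market with sigmoid utilities and clear it by concavifying them. They also let an SP overbook, by solving its allocation problem with inflated capacities. In their experiment, 5% overbooking raises the revenue.

Their approximation bound can lose one user's worth of utility for each NP. This is negligible when the welfare is much larger than the number of NPs. It gives no guarantee when a few demanding users aggregate resources from many NPs. This paper determines what a small amount of overbooking guarantees in every market, whatever the number of NPs, the connectivities and the steepness of the sigmoids.

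### A. Related Work

**Sigmoid Utilities & Duality Gaps:** Udell and Boyd show that maximizing a sum of sigmoids is NP-hard and give a branch-and-bound method [2]. Their duality-gap bound [3], which is used in [1], grows with the number of constraints. Dey and Xu [4] show that, for a fixed number of constraints and under smoothness conditions, the gap vanishes as the number of terms grows. Our guarantee needs neither smoothness nor a large population.

**Rounding with Extra Capacity:** Shmoys and Tardos [5] round fractional assignments using one extra job per machine. Nguyen, Peivandi and Vohra [6] round lotteries over bundles with an excess that grows with the bundle size. The closest problem to ours is the bicriteria set packing of Davies, Guruswami and Ren [7]. If $N$ of the given sets partition a universe, they find $(1-\delta)N$ sets that keep disjoint $\Omega(\delta^2)$ fractions of their elements. We treat divisible resources with user-specific weights, and each selected user must keep a $1/(1+\alpha)$ fraction of its rate. In this setting, independent rounding with Markov's inequality gives the fraction $\alpha/(2+2\alpha)$, a quarter of the true value.

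**Colorings, Potentials & Coverage:** Our algorithm builds on Lovász's local search for partitioning a graph [8]. Reweighting the vertices before such a search is an idea from majority colorings of digraphs [9], [10]. We split contested resources in proportion to bids, as in Kelly's mechanism [11]. A similar symmetric pairwise potential appears in [12]. The hardness proof uses Feige's coverage gap [13], in the form stated in [14].

### B. Contributions

Let $\Gamma(\alpha)$ be the largest fraction of the concavified welfare that overbooking by $\alpha$ secures in every market of Section II. We prove the following.

1. $\Gamma(\alpha)=2\alpha/(1+\alpha)$ for $0<\alpha\le1/5$ (Theorems 1 and 3). Some restriction on $\alpha$ is necessary, since the formula fails for $1/2<\alpha<1$.
2. For minimum-rate utilities, the least $\alpha$ that always secures the whole concavified welfare is $1$ (Theorems 2 and 3).
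3. Unless P = NP, the best polynomial-time approximation ratio against the true optimum is $2\alpha-\Theta(\alpha^2)$ as $\alpha\to0$, allowing a small additive error. This holds even when all users share one sigmoid (Theorems 1 and 4).

The algorithms are centralized and know the utilities. As in [1], overbooking means allocating inflated capacities; we do not model no-shows.

## II. Market Model & Benchmark

This section fixes the allocation problem and the relaxation against which it is measured.

### A. Market Model

There are $K$ NPs and $n$ users. User $i$ has a connectivity vector $\beta_i\in\mathbb R^K_{>0}$. A bundle $r\in\mathbb R^K_{\ge0}$ gives it the *rate* $\beta_i^Tr$ and the utility $u_i(\beta_i^Tr)$, where $u_i:[0,\infty)\to[0,1]$ is nondecreasing and right-continuous. The utilities of [1] are the sigmoids $1/(1+e^{-t(z-z^0)})$. By rescaling the connectivities, we take every capacity to be $1$.

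An allocation $(x_i)$ is *$\alpha$-overbooked* if $x_i\succeq0$ and $\sum_ix_i\preceq(1+\alpha)\mathbf 1$. Define

$$W(\alpha):=\sup\Big\{\sum_iu_i(\beta_i^Tx_i):\ (x_i)\text{ is }\alpha\text{-overbooked}\Big\}.$$

Then $W(0)$ is the value of the welfare problem **SWM** of [1]. Their intra-slice problem **IN-SL** has the same form, with the SP's purchased resources as capacities.

For statements about running time, we assume rational data and the following.

**Assumption 1.** For every $\eta>0$, a nondecreasing right-continuous step function $\underline u_i$ with $u_i-\eta\le\underline u_i\le u_i$, having rational breakpoints and values, can be computed in time polynomial in the input size and $1/\eta$.

Sigmoids satisfy this assumption. Such step functions always exist with real breakpoints, which suffices for the existence statements.

### B. Concavification by Lotteries

**Definition 1** (Concavified welfare). A *feasible lottery profile* gives each user a finitely supported random bundle $\tilde r_i\in[0,1]^K$, with $\sum_i\mathbb E\tilde r_i\preceq\mathbf 1$. Let $\hat W$ be the supremum of $\sum_i\mathbb E\,u_i(\beta_i^T\tilde r_i)$ over these profiles. Let
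$$\Gamma(\alpha):=\inf W(\alpha)/\hat W,$$
where the infimum is over all markets with $\hat W>0$.

Clearly $\hat W\ge W(0)$. By Lagrangian duality, $\hat W$ is the best upper bound on $W(0)$ that linear prices certify when no user may demand more than the supply. The concavification in [1] omits this last restriction. It is needed here, because a single user with a step utility and a prerequisite beyond the overbooked supply would otherwise force the ratio to zero.

**Lemma 1.** *For every $\eta>0$, there is a feasible lottery profile of expected welfare at least $\hat W-n\eta$ in which the bundles of each user are totally ordered by $\succeq$. Under Assumption 1, it can be computed in time polynomial in the input size and $1/\eta$.*

*Proof.* Let $0=z_{i0}<z_{i1}<\cdots$ be the left endpoints of the steps of $\underline u_i$. Maximize $\sum_{i,j}\pi_{ij}\underline u_i(z_{ij})$ subject to

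$$\sum_j\pi_{ij}=1,\qquad 0\preceq X_{ij}\preceq\pi_{ij}\mathbf 1,\qquad \beta_i^TX_{ij}=\pi_{ij}z_{ij},\qquad \sum_{i,j}X_{ij}\preceq\mathbf 1 .$$

Any feasible lottery profile gives a solution of this linear program: scale each bundle down to the left endpoint of its step, and average the bundles of equal rate. Hence the optimum is at least $\hat W-n\eta$. Give user $i$ the bundle $X_{ij}/\pi_{ij}$ with probability $\pi_{ij}$ whenever $\pi_{ij}>0$.

Fix a user and omit its index. Among all families of bundles $r_a\in[0,1]^K$ with the same probabilities $\pi_a$, rates $z_a$ and mean bundle, choose one minimizing $\sum_{a,k}\pi_a\beta_kr_{ak}^2$.

Suppose that $z_a>z_b$ but $r_{ak}<r_{bk}$. Then $r_{ak'}>r_{bk'}$ for some $k'$. Increase $r_{ak}$ by $\delta/(\pi_a\beta_k)$ and $r_{bk'}$ by $\delta/(\pi_b\beta_{k'})$. Decrease $r_{bk}$ by $\delta/(\pi_b\beta_k)$ and $r_{ak'}$ by $\delta/(\pi_a\beta_{k'})$. For small $\delta>0$, this preserves the constraints and lowers the objective, a contradiction.

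Thus an ordered family exists. All requirements on it are linear, so a second linear program finds one. ∎

## III. Overbooked Resource Allocation

In this section we turn lotteries into overbooked allocations. Section III-A gives a general procedure. Sections III-B and III-C apply it to $\alpha\le1/5$ and to $\alpha=1$. Throughout, let
$$\mu:=\frac{2\alpha}{1+\alpha}.$$

**Theorem 1.** *Let $0<\alpha\le1/5$. Every market satisfies $W(\alpha)\ge\mu\hat W$. Under Assumption 1, an $\alpha$-overbooked allocation of welfare at least $\mu\hat W-\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$.*

The proof rests on Lemmata 2 and 3.

### A. Offers, Slots & Claims

We build $T$ allocations at once and call them *slots*. In slot $\tau$, NP $k$ has supply $Z_k(\tau)\ge0$.

User $i$ has an ordered list $O_i$ of *offers*. Offer $a$ consists of a nonzero bundle $r_a\in[0,1]^K$ and a *frequency* $y_a$, which is a positive multiple of $1/T$. We require $\sum_{a\in O_i}y_a\le1$, and we write $\beta_a=\beta_i$ for $a\in O_i$. Put

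$$t_a:=y_a+2\sum_{b\in O_i,\ b\text{ before }a}y_b,\qquad l_{ik}:=\sum_{a\in O_i}y_ar_{ak},\qquad L_k:=\sum_il_{ik}.$$

The goal is to deliver the rate $\beta_a^Tr_a$ in $Ty_a$ slots, possibly through other bundles. To this end, each offer claims an amount $d_{ak}(\tau)$ from each NP. Two offers in the same slot then share a deduction of $2h_{ak}h_{bk}$.

**Definition 2** (Claim system). A *claim system* consists of nonnegative numbers $d_{ak}(\tau)$, $h_{ak}$ and $s_{ak}$ with $d_{ak}(\tau)\le r_{ak}+s_{ak}$. They all vanish when $r_{ak}=0$, and $s_{ak}>0$ otherwise. With a bar denoting the average over slots, they satisfy two conditions.

**(C1)** For every $k$, $\tau$ and every set $S$ of offers of distinct users,
$$\sum_{a\in S}d_{ak}(\tau)-2\sum_{\{a,b\}\subseteq S}h_{ak}h_{bk}\le Z_k(\tau),$$
where the second sum is over unordered pairs of distinct offers.

**(C2)** Whenever $l_{ik}>0$, for all numbers $g_a\ge0$,
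$$\Big(\frac{L_k}{l_{ik}}-1\Big)\Big(\sum_{a\in O_i}y_ah_{ak}g_a\Big)^2\le\sum_{a\in O_i}y_a\big(\bar d_{ak}-r_{ak}-t_as_{ak}\big)g_a^2 .$$

**Lemma 2.** *Given a claim system, each offer $a$ can be placed in exactly $Ty_a$ slots, with at most one offer per user in any slot, so that the following holds. Every slot has an allocation within its supply that gives each of its offers $a$ a rate of at least $\beta_a^Tr_a$.*

*If $d$, $s$ and the products $h_{ak}h_{bk}$ are rational, the construction takes time polynomial in the input size and $T$.*

*Proof.* Give each offer a weight $v_a>0$, to be chosen below. Define its bids and its normalized surplus by

$$p_{ak}:=\frac{v_a\beta_{ak}}{\beta_a^Ts_a},\qquad \theta_a(\tau):=\frac{\beta_a^T(d_a(\tau)-r_a)}{\beta_a^Ts_a}\le1 .$$

Define symmetric conflicts by

$$\chi_{ab}:=\begin{cases}\displaystyle\sum_kh_{ak}h_{bk}\,\frac{2p_{ak}p_{bk}}{p_{ak}+p_{bk}}&\text{for offers of different users},\\[3mm] \min\{v_a,v_b\}&\text{for offers of the same user, including }a=b.\end{cases}$$

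Let $\omega_a:=\sum_by_b\chi_{ab}$. Each $\omega_a$ is nondecreasing in every weight.

*Step 1: An inequality for all weights.* We show that

$$\sum_ay_a\omega_a\le\sum_ay_a\bar\theta_av_a.\tag{1}$$

For two offers of the same user, bound $\chi_{ab}$ by the weight of the later one. These pairs contribute at most $\sum_ay_at_av_a$ to the left side.

For different users, fix $k$ and put $G_i:=\sum_{a\in O_i}y_ah_{ak}\sqrt{p_{ak}}$. Only users with $l_{ik}>0$ matter. The harmonic mean is at most the geometric mean, so NP $k$ contributes at most

$$\Big(\sum_iG_i\Big)^2-\sum_iG_i^2\ \le\ \sum_i\Big(\frac{L_k}{l_{ik}}-1\Big)G_i^2\ \le\ \sum_ay_a(\bar d_{ak}-r_{ak}-t_as_{ak})\,p_{ak}.$$

The first inequality is Cauchy–Schwarz and the second is (C2). Summing over $k$ gives $\sum_ay_a(\bar\theta_a-t_a)v_a$, and (1) follows.

*Step 2: Choosing the weights.* Start with all $v_a=1$. While some offer $a$ violates

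$$(\bar\theta_a+1/T)\,v_a\ge\omega_a+1,\tag{2}$$

increase $v_a$ by one. Since $\bar\theta_a+1/T\le2$ and the $\omega_a$ never decrease, every offer satisfies $(\bar\theta_a+1/T)v_a\le\omega_a+3$ throughout. Multiply this by $y_a$, sum over $a$, and use (1) and $\sum_ay_a\le n$. We obtain

$$\sum_aTy_av_a\le3nT^2.\tag{3}$$

As $Ty_a\ge1$, the process stops after at most $3nT^2$ increases. Then (2) holds for all offers. Fix these weights.

*Step 3: Placing the offers.* Let $S_\tau$ be the set of offers in slot $\tau$, initially empty. Define the *margin* of any offer $a$ in slot $\tau$, and a potential, by

$$m_a(\tau):=\theta_a(\tau)v_a-\sum_{\substack{b\in S_\tau\\ \text{of other users}}}\chi_{ab},\qquad \Phi:=\sum_\tau\Big(\sum_{a\in S_\tau}\theta_a(\tau)v_a-\sum_{\{a,b\}\subseteq S_\tau}\chi_{ab}\Big).$$

Note that $m_a(\tau)\le v_a$. We apply two moves for as long as possible, keeping each offer $b$ in at most $Ty_b$ slots.

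The first move removes an offer from a slot in which its margin is negative. This increases $\Phi$.

The second move applies when an offer $a$ occupies fewer than $Ty_a$ slots. Let $\psi(\tau):=\min\{v_a,v_b\}$ if $S_\tau$ contains an offer $b$ of the same user, and $\psi(\tau):=0$ otherwise. By (2),

$$\frac1T\sum_\tau\big(m_a(\tau)-\psi(\tau)\big)\ge\bar\theta_av_a-\omega_a+\frac{v_a}T\ge1 .$$

Choose $\tau$ with $m_a(\tau)\ge\psi(\tau)+1$. Then $\psi(\tau)<v_a$. So either the user has no offer in this slot, or it has an offer $b\neq a$ with $\psi(\tau)=v_b\ge m_b(\tau)$. Insert $a$, and remove $b$ if it is present. This increases $\Phi$ by at least $1$.

The potential starts at $0$ and is at most $3nT^2$ by (3). Hence there are at most $3nT^2$ insertions, and at most as many removals. At the end, each offer occupies exactly $Ty_a$ slots and has a nonnegative margin in each.

*Step 4: Allocating.* In slot $\tau$, give $a\in S_\tau$ the amounts

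$$x_{ak}:=\max\Big\{0,\ d_{ak}(\tau)-\sum_{b\in S_\tau\setminus\{a\}}2h_{ak}h_{bk}\frac{p_{bk}}{p_{ak}+p_{bk}}\Big\}.$$

The two deductions of a pair add up to $2h_{ak}h_{bk}$. Applying (C1) to the offers with $x_{ak}>0$ therefore gives $\sum_ax_{ak}\le Z_k(\tau)$. Finally,
$$\sum_kp_{ak}(x_{ak}-r_{ak})\ge m_a(\tau)\ge0 .$$
Since $p_a$ is a positive multiple of $\beta_a$, this says that $\beta_a^Tx_a\ge\beta_a^Tr_a$. Square roots occur only in the analysis, so the construction uses rational arithmetic. ∎

### B. Overbooking up to 20%

Here every offer claims twice its bundle, truncated at the whole supply. An offer that needs only a small part of an NP thus has a large relative surplus. This surplus pays for the requirement that the offers of one user occupy different slots.

**Lemma 3.** *Let $0<\alpha\le1/5$ and $Z_k(\tau)=1+\alpha$. Suppose that $L_k\le\mu$ for all $k$, that $\sum_{a\in O_i}y_a\le\mu$ for all $i$, and that the bundles in each list are componentwise nonincreasing. Then*

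$$d_{ak}(\tau)=d_{ak}:=\min\{1+\alpha,\,2r_{ak}\},\qquad s_{ak}:=d_{ak}-r_{ak},\qquad h_{ak}:=\frac{d_{ak}}{\sqrt{2(1+\alpha)}}$$

*is a claim system.*

*Proof.* Fix an NP and omit its index. The numbers $\rho_a:=d_a/(1+\alpha)$ lie in $[0,1]$. Bonferroni's inequality for independent events gives

$$\sum_{a\in S}\rho_a-\sum_{\{a,b\}\subseteq S}\rho_a\rho_b\le1-\prod_{a\in S}(1-\rho_a)\le1,$$

which is (C1).

For (C2), fix a user with load $l>0$. Note that $\mu\le1/3$ and $t_a\le2\mu<1$. The right side of (C2) is $\sum_ay_as_a(1-t_a)g_a^2\geq 0$. If $l=\mu$, then $L=l$ and there is nothing to prove. Assume that $l<\mu$.

Put $\kappa_a:=h_a^2/s_a$, with $\kappa_a:=0$ if $r_a=0$. By Cauchy–Schwarz and $L\le\mu$, it suffices to prove

$$q:=\sum_a\frac{y_a\kappa_a}{1-t_a}\le\frac{l}{\mu-l}.\tag{4}$$

If $2r_a\le1+\alpha$, then $\mu\kappa_a=\mu(2-\mu)r_a\le\frac59r_a$. Otherwise $\mu\kappa_a=\alpha/(1+\alpha-r_a)$, which is at most $r_a$ because $(1-r_a)(r_a-\alpha)\ge0$. Hence

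$$\mu\kappa_a\le r_a\ \text{ always},\qquad \mu\kappa_a\le\tfrac59r_a\ \text{ if }r_a\le\tfrac12.\tag{5}$$

Lay the offers in order along $[0,1]$, starting at $0$, and give offer $a$ an interval of length $y_a/\mu$. Its midpoint is $t_a/(2\mu)$. Let $r(x)$ and $\kappa(x)$ be the resulting step functions, equal to zero after the last offer. The function $r$ is nonincreasing. Put
$$\ell(x):=\int_0^xr,\qquad w(x):=1-\tfrac23x .$$
The function $1/(1-2\mu x)$ is convex and at most $1/w(x)$, and $\ell(1)=l/\mu<1$. Therefore

$$q\le\int_0^1\frac{\mu\kappa}{w},\qquad \frac{l}{\mu-l}=\int_0^1\frac{r}{(1-\ell)^2}.\tag{6}$$

Choose $x_0\in[0,1]$ so that $r>1/2$ before $x_0$ and $r\le1/2$ after it. For $x\le x_0$,

$$(1-\ell(x))^2\le(1-x/2)^2\le w(x).\tag{7}$$

By (5) and (7), the first integrand in (6) is at most the second on $[0,x_0]$.

Suppose that $x_0<1$. As $x$ runs over $[x_0,1]$, the ratio $w(x)/w(x_0)$ runs linearly over an interval $[\xi,1]$ with $\xi\ge1/3$. The average of its reciprocal is therefore at most $\frac32\ln3$. Since $r$ is nonincreasing and $1/w$ is increasing, (5) and Chebyshev's integral inequality give

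$$\int_{x_0}^1\frac{\mu\kappa}{w}\ \le\ \frac59\int_{x_0}^1\frac rw\ \le\ \frac{5\ln3}{6\,w(x_0)}\int_{x_0}^1r\ \le\ \int_{x_0}^1\frac r{(1-\ell)^2}.$$

The last step uses $5\ln3<6$ and $(1-\ell(x))^2\le(1-\ell(x_0))^2\le w(x_0)$ for $x\ge x_0$. This proves (4). ∎

*Proof of Theorem 1.* Take the lotteries of Lemma 1 with $\eta=\epsilon/(2n)$. Let $J$ be the total number of their bundles, and let $T=\lceil2J/\epsilon\rceil$. Turn each nonzero bundle $r_a$, of probability $\pi_a$, into an offer of frequency $y_a=\lfloor T\mu\pi_a\rfloor/T$. Discard the offers of frequency zero, and list the others by decreasing bundle.

Lemmata 2 and 3 yield $T$ allocations that are $\alpha$-overbooked. As utilities are nonnegative and nondecreasing, their average welfare is at least

$$\sum_i\Big[u_i(0)+\sum_{a\in O_i}y_a\big(u_i(\beta_i^Tr_a)-u_i(0)\big)\Big]\ \ge\ \mu(\hat W-n\eta)-\frac JT\ \ge\ \mu\hat W-\epsilon .$$

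The same bound holds with each offer valued by $\underline u_i$, which we may take nonnegative. Output the best slot under this valuation. Letting $\epsilon\to0$ gives $W(\alpha)\ge\mu\hat W$. ∎

**Remark 1.** The guarantee also holds user by user. A uniformly random slot delivers each offer with probability at least $\mu\pi_a-1/T$, however poor the user's connectivity is.

### C. Doubling the Capacities

**Definition 3** (Minimum-rate utility). A utility is of *minimum-rate* type if, for some $z^0\ge0$, it is constant on $[0,z^0)$ and concave on $[z^0,\infty)$.

This class contains the concave utilities of elastic traffic and the step utilities of inelastic traffic. It does not contain sigmoids of finite steepness with $z^0>0$.

**Theorem 2.** *If all utilities are of minimum-rate type, then $W(1)\ge\hat W$. Under Assumption 1, a $1$-overbooked allocation of welfare at least $\hat W-\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$.*

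*Proof.* Start from Lemma 1. For each user, replace the bundles of rate below its $z^0$ by zero, and the others by their conditional mean. By Jensen's inequality, the expected welfare does not fall. Round the probabilities down to multiples of $1/T$, and set aside users who are left with nothing.

Each remaining user now has one offer $(r_i,y_i)$, and $\sum_iy_ir_{ik}\le1$ for every $k$. The total loss relative to $\hat W$ is at most $n\eta+n/T$. It suffices to deliver every offer in $Ty_i$ slots of supply $2$. The theorem then follows by taking $\eta$ and $1/T$ to be small multiples of $\epsilon/n$ and selecting the best slot.

*Splitting the NPs.* For each $k$, the vector $(r_{ik})_i$ lies in the polytope $\{r\in[0,1]^n:y^Tr\le1\}$. Every vertex of this polytope has at most one fractional coordinate. Write the vector as a convex combination $\sum_j\xi_jr^j$ of at most $n+1$ vertices, with $\xi_j>0$. This takes polynomial time.

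Replace NP $k$ by virtual NPs of unit capacity, where user $i$ has connectivity $\xi_j\beta_{ik}$ and bundle entry $r_i^j$ at the $j$th one. This preserves the rates. A virtual allocation $(x_i^j)$ gives the real allocation $\sum_j\xi_jx_i^j$, with the same rates and the same supply bound. We may thus assume that each NP has at most one user with $0<r_{ik}<1$.

*Heavy users.* Call a user *heavy* if $y_i>1/2$, and *light* otherwise. Give each heavy user its bundle $r_i$ in the first $Ty_i$ slots. The heavy bundles sum to at most $2$ at each NP, so the remaining supply satisfies $0\le Z_k(\tau)\le2$. If $L_k\le1$ denotes the load of the light users, then

$$\bar Z_k\ge1+L_k.\tag{8}$$

*Light users.* We construct a claim system for them. Fix an NP and omit the indices. For a user with one offer and $r>0$, condition (C2) reads

$$h^2(L-yr)\le r(\bar d-r-ys).\tag{9}$$

*Case 1: no heavy user has a positive entry at this NP.* Then $Z=2$. Take
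$$d=2r-r^2/2,\qquad s=r-r^2/2,\qquad h=r/\sqrt2 .$$
With $R=\sum_{i\in S}r_i$, the left side of (C1) is $2R-R^2/2\le2$. Condition (9) becomes $L-yr\le(2-r)(1-y)$. It holds because $L\le1$ and
$$(2-r)(1-y)-(1-yr)=(1-r)(1-2y)\ge0 .$$

*Case 2: some heavy user has a positive entry.* Take
$$d(\tau)=\min\{Z(\tau),2r\},\qquad s=h=r .$$
If $S$ contains a user with $r=1$, that user claims $Z(\tau)$. Its pair term with any other user $i$ is $2r_i\ge d_i(\tau)$, so (C1) holds. Otherwise $S$ contains at most one user with $r>0$, and (C1) is immediate.

Condition (9) becomes

$$\bar d\ge r(1+L)+yr(1-r).\tag{10}$$

For $r=1$, this is (8). If a light user has $0<r<1$, then every heavy user present has entry $1$. There is only one such user, since two would have load above $1$. Hence $Z(\tau)=1$ in more than half of the slots, and $Z(\tau)=2$ in the others.

In the former slots $d(\tau)=\min\{1,2r\}\ge rZ(\tau)+r(1-r)$, and in the latter $d(\tau)=rZ(\tau)$. Averaging, and using (8) and $y\le1/2$, gives (10).

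Lemma 2 now delivers all light offers. ∎

## IV. Limits of Overbooking

This section shows that Theorems 1 and 2 are tight, and bounds what any efficient algorithm can achieve. Both results use the same construction.

### A. Markets from Set Systems

Let $B_1,\dots,B_n\subseteq\{1,\dots,K\}$ be sets of a common size $m$, and let $0<\eta<1/3$. User $i$ has connectivity $1$ to the NPs in $B_i$ and $\eta m/((1+\alpha)K)$ to the others. All users share the sigmoid with inflection point $(1-\eta)m$ and steepness $n/(\eta^2m)$. Thus

$$u(m)\ge1-\eta/n,\qquad u\big((1-2\eta)m\big)\le\eta/n .$$

The unit step at $m$ satisfies the same two bounds and may be used instead.

Call a user *served* if its rate exceeds $(1-2\eta)m$. The welfare of an allocation is at most the number of served users plus $\eta$. In an $\alpha$-overbooked allocation, user $i$ obtains a rate of at most $\eta m$ from outside $B_i$. Hence every set $S$ of served users satisfies

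$$(1-3\eta)\,m\,|S|\le(1+\alpha)\Big|\bigcup_{i\in S}B_i\Big|.\tag{11}$$

### B. Tightness of the Guarantee

**Theorem 3.** *For $0\le\alpha<1$, we have $\Gamma(\alpha)\le2\alpha/(1+\alpha)$. This remains true if all users share one sigmoid or one step utility. For $1/2<\alpha<1$,*
$$\Gamma(\alpha)\le\frac1{2-\alpha}<\frac{2\alpha}{1+\alpha}.$$

*Proof.* Fix a rational $f\in(\mu,1)$. Choose $n$ so that $fn$ is an integer and $f':=(fn-1)/(n-1)>\mu$. Create one NP for each set of $fn$ users, and let $B_i$ consist of the NPs whose set contains $i$. Then $|B_i\cup B_j|=(2-f')m$ for $i\ne j$.

We have $(1+\alpha)(2-f')<(1+\alpha)(2-\mu)=2$. For small $\eta$, inequality (11) therefore excludes two served users, and $W(\alpha)\le1+\eta$.

Giving each user $i$ all of $B_i$ with probability $1/(fn)$ is a feasible lottery profile. Hence $\hat W\ge(1-\eta)/f$. Let $\eta\to0$ and then $f\downarrow\mu$.

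For the last statement, take one NP and two users with connectivity $1$ and unit steps at $1$ and at $r\in(\alpha,1)$. They cannot both be satisfied, so $W(\alpha)=1$. Satisfying the second always and the first with probability $1-r$ gives $\hat W\ge2-r$. Let $r\downarrow\alpha$. The strict inequality is equivalent to $(2\alpha-1)(1-\alpha)>0$. ∎

### C. Computational Hardness

We use the following extension of Feige's theorem [13].

**Lemma 4** ([14, Proposition 3.2]). *Fix $M>1$ and $0<\eta<1/e$. Given an integer $N$ and subsets of a $K$-element universe, each of size $K/N$, it is NP-hard to distinguish between these cases:*

1. *Some $N$ of the sets cover the universe.*
2. *For every $x\le M$, any $xN$ of the sets cover at most $(1-e^{-x}+\eta)K$ elements.*

For $\alpha>0$, let $\nu(\alpha)$ be the positive solution of
$$\frac{\nu}{1-e^{-\nu}}=1+\alpha,$$
and let $\nu(0)=0$. The left side is increasing and exceeds $1+\nu/2$, so $\nu(\alpha)<2\alpha$ for $\alpha>0$. Expanding it gives $\nu(\alpha)=2\alpha-\frac23\alpha^2+O(\alpha^3)$.

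**Theorem 4.** *Fix a rational $\alpha\ge0$ and a number $\gamma>\nu(\alpha)$. There is an $\epsilon>0$ such that, unless P = NP, no polynomial-time algorithm always finds an $\alpha$-overbooked allocation of welfare at least $\gamma W(0)-\epsilon$. This holds even if all users share one sigmoid or one step utility.*

*Proof.* Choose $\gamma'\in(\nu(\alpha),\gamma)$ and put $M=\gamma'+1$. By compactness, there is a rational $\eta\in(0,1/3)$ such that

$$(1-3\eta)x>(1+\alpha)(1-e^{-x}+\eta)\quad\text{for all }x\in[\gamma',M],\tag{12}$$

and $(2+\gamma)\eta<\gamma-\gamma'$. Set $\epsilon=\eta$, and build the market of Section IV-A from an instance of Lemma 4.

In case 1, the $N$ covering sets are disjoint, so $W(0)\ge N-\eta$. The algorithm obtains welfare at least $\gamma(N-\eta)-\eta>\gamma'N+\eta$. It therefore serves more than $\gamma'N$ users.

In case 2, suppose that $\lceil\gamma'N\rceil$ users are served. Then (11) contradicts (12) at $x=\lceil\gamma'N\rceil/N$. So fewer than $\gamma'N$ users are served.

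Counting the served users distinguishes the two cases. ∎

**Remark 2.** With $\alpha=0$, Theorem 4 rules out every constant approximation ratio for **SWM** and **IN-SL**, unless P = NP. By Theorem 1, any fixed positive overbooking restores a constant ratio.

**Remark 3.** We have $\nu(\alpha)<1$ exactly when $\alpha<1/(e-1)\approx0.582$. Below this level, it is NP-hard for an overbooking algorithm even to match the optimum without overbooking.

## V. Numerical Values

The table evaluates the guarantee of Theorem 1, which is exact against $\hat W$, and the hardness bound of Theorem 4, which applies against $W(0)$.

| Overbooking $\alpha$ | Guarantee $2\alpha/(1+\alpha)$ | Hardness bound $\nu(\alpha)$ |
|---|---|---|
| 1% | 0.0198 | 0.0199 |
| 5% | 0.0952 | 0.0984 |
| 10% | 0.1818 | 0.1937 |
| 20% | 0.3333 | 0.3764 |

At the 5% level used in [1], no polynomial-time algorithm improves our ratio by a factor of 1.04, unless P = NP. These are worst-case figures, and the markets that exhibit them have many NPs. When the welfare is much larger than $K$, the additive bounds of [1], [3] are stronger.

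## VI. Concluding Remarks

For $0<\alpha\le1/5$, overbooking secures exactly the fraction $2\alpha/(1+\alpha)$ of the concavified welfare, and to first order in $\alpha$ no efficient algorithm does better against the true optimum unless P = NP. For minimum-rate utilities, doubling the capacities is necessary and sufficient to secure all of the concavified welfare.

Three questions remain open here. We have not determined $\Gamma(\alpha)$ for $1/5<\alpha<1$, where Theorem 3 shows that the formula must change. We do not know whether doubling suffices for all nondecreasing utilities. Finally, a gap of order $\alpha^2$ separates the algorithm from the hardness bound.
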